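\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\allowdisplaybreaks

\begin{document}

\title{Generalized Nash equilibrium seeking for multi-cluster games with Byzantine agents: A sharp computational threshold at one third}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when honest agents can compute a generalized Nash equilibrium of a multi-cluster game that contains Byzantine agents. The game is strongly monotone whichever honest member represents each cluster, but no redundancy is assumed and the honest costs may be arbitrarily far apart. The target is a variational equilibrium of a game in which each cluster's cost is a convex combination of its honest members' costs. For $N$ clusters, each with a scalar decision, $n_0$ agents and at most $b_0$ Byzantine agents, there are three regimes. If $n_0\ge 3b_0+1$, a decentralized algorithm reaches accuracy $\epsilon$ in a number of rounds polynomial in the number of agents, the condition number and $\ln(1/\epsilon)$. If $2b_0+1\le n_0\le 3b_0$, the problem is solvable, but it requires $2^{\Omega(N)}$ rounds and is PPAD-hard, even with a trusted coordinator, condition number $3$ and constant relative accuracy. If $n_0\le 2b_0$, it is unsolvable. The middle regime does not exist for a single cluster. Both thresholds are also found exactly for every quantile version of the target. In online games, the first threshold separates regret proportional to the path length, up to a logarithm, from regret that stays linear for exponentially many steps.
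\end{abstract}

\section{Introduction}
Multi-cluster games describe groups whose members cooperate internally while the groups compete, such as firms with several divisions that sell in a common market \cite{Ye,Yu}. When the groups share resources, the usual solution concept is the variational generalized Nash equilibrium (v-GNE). For strongly monotone games and reliable agents, first-order methods find it at a linear rate \cite{FP}.

Byzantine agents may report arbitrary information, and their effect has mostly been studied in optimization. There the minimizer of the honest average cannot be identified in general. It can be recovered if the honest costs are redundant \cite{Gupta}, and approximated if their gradients are close to each other \cite{Kar}. Su and Vaidya \cite{Su16,Su21} dispensed with both assumptions by asking for a minimizer of some convex combination of the honest costs. They showed that this is achievable for one scalar decision.

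Much less is known about games. Truthful actions were obtained from an observation graph in \cite{Gadjov}, and a central geometric median was used for aggregative games in \cite{Zhao}. Variational inequalities with homogeneous or boundedly heterogeneous workers were treated in \cite{Tupitsa}. Liu, Wen, Chen and Hong \cite{Liu} formulated online multi-cluster games with Byzantine members and proposed an algorithm based on trimmed means. They argued that games are harder than optimization because each cost depends on the decisions of others. Their benchmark is the equilibrium of the honest averages, which cannot be identified without a further assumption (Remark~\ref{rem:avg}).

\begin{table*}[t]
\centering
\caption{Guarantees in the presence of Byzantine agents}
\label{tab}
\begin{tabular}{llll}
\toprule
References & Problem type & Similarity of honest costs & Target\\
\midrule
\cite{Gupta} & Optimization & Redundancy & Honest-average minimizer\\
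\cite{Kar} & Stochastic optimization & Bounded heterogeneity & Approximate stationary point\\
\cite{Tupitsa} & Variational inequalities & Homogeneity or bounded heterogeneity & Solution or a neighborhood of it\\
\cite{Su16,Su21} & Optimization of one scalar & Not required & Minimizer of an honest combination\\
This paper & Multi-cluster games & Not required & v-GNE of honest combinations, with exact thresholds\\
\bottomrule
\end{tabular}
\end{table*}

This raises the question of whether the guarantee of Su and Vaidya can be achieved in games, and at what cost. Trimming keeps the aggregate of a cluster inside the range of its honest reports. However, the attackers influence its position in that range, and they can do so as a function of the other clusters' decisions. The aggregated game therefore need not be monotone. This paper shows exactly when that obstacle can be overcome. The contributions are as follows.

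\begin{itemize}
\item[1)] If fewer than one third of each cluster is Byzantine, a new algorithm converges linearly and uses polynomially many rounds (Theorem~\ref{th:up}). It mixes medians of candidate sets of honest agents. Every mixture is safe, and monotonicity is a linear condition on the mixture weights, so suitable weights can be learned. The running time is also polynomial for every fixed fraction below one third (Theorem~\ref{th:time}).
\item[2)] From one third up to one half, the problem is solvable but requires exponentially many rounds and is PPAD-hard. At one half it becomes unsolvable (Theorems~\ref{th:low} and~\ref{th:info}). The hardness holds with a trusted coordinator, so it is not the one-third barrier of Byzantine agreement \cite{PSL}.
\item[3)] Both thresholds are determined for the stronger requirement that $k$ honest members lie on each side of every cluster's decision. This exhibits a gap between solvability and tractability even at small Byzantine fractions. The same dichotomy is proved for dynamic regret (Theorem~\ref{th:online}).
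\end{itemize}

Table~\ref{tab} compares the settings. To the author's knowledge, neither the upper nor the lower bound was known. Several tools are borrowed. The algorithm uses Tseng's splitting \cite{Tseng}, multiplicative weights \cite{AHK} and sampled committees in the spirit of \cite{Bracha}. The lower bound uses imitation games \cite{MT} and the hardness of Euclidean fixed points \cite{HPV,Rub,GR}. The quantile requirement is related to median validity in Byzantine agreement \cite{Stolz}.

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:alg} develops the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives an example, and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

{\bf Notations.} Write $[N]=\{1,\dots,N\}$ and $[a]_+=\max\{a,0\}$. The norm is Euclidean. For a closed convex set $C$, $P_C$ is the projection and $\mathcal N_C(x)$ is the normal cone. The $l$th smallest entry of a tuple $a$ is $a_{(l)}$, and the median of $p$ entries is $a_{(\lceil p/2\rceil)}$. A point $x\in C$ solves $\mathrm{VI}(\Psi,C)$ if $-\Psi(x)\in\mathcal N_C(x)$. A solution exists if $\Psi$ is continuous and $C$ is nonempty, compact and convex \cite{FP}.

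\section{Problem Formulation}\label{sec:form}

\subsection{Network and Attack Model}
There are $N$ clusters. The $n_i$ agents of cluster $i$ are divided into an honest set $\mathcal H_i$ and a Byzantine set $\mathcal B_i$, with $|\mathcal B_i|\le b_i$. These sets are fixed and unknown, while $b_i$ is known. Let $n=\sum_i n_i$ and $|\mathcal B|=\sum_i|\mathcal B_i|$.

In one \emph{round}, a decision profile is announced and each agent reports a number. An honest agent reports its marginal cost at that profile. Byzantine reports are arbitrary and may depend on the whole history and on the honest costs. All honest agents see the same reports. Remark~\ref{rem:dec} explains how the algorithm is run with point-to-point messages. The lower bounds allow a trusted coordinator, and they allow agents to report cost values as well.

\subsection{Multi-cluster Games}
Cluster $i$ chooses $x_i\in\mathbb R$. The profile $x$ must lie in a known nonempty compact convex set
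\[
\Xi=\{x\in\Omega: G(x)\le 0\},
\]
where $\Omega\subset\mathbb R^N$ has diameter at most $D$ and $G$ collects the shared constraints. Agent $j\in\mathcal H_i$ has a cost $f_{ij}(x)$ and a marginal cost $F_{ij}(x)=\partial f_{ij}(x)/\partial x_i$. Costs may be expectations. Their gradients are assumed to be computable exactly, as are the snapshot gradients in \cite{Liu}.

A \emph{delegation} $\pi\in\prod_i\mathcal H_i$ selects one honest member of each cluster. The game among the selected members has pseudogradient $F^\pi=(F_{i\pi_i})_{i\in[N]}$.

\begin{assumption}\label{as}
There are known constants $0<\mu\le L$ such that, for every delegation $\pi$ and all $x,y\in\Xi$,
\begin{equation}\label{eq:mono}
\begin{aligned}
\langle F^\pi(x)-F^\pi(y),x-y\rangle&\ge\mu\|x-y\|^2,\\
\|F^\pi(x)-F^\pi(y)\|&\le L\|x-y\|.
\end{aligned}
\end{equation}
\end{assumption}

Let $\kappa=L/\mu$. For $N=1$, Assumption~\ref{as} says that each honest cost is smooth and strongly convex. It places no bound on $|F_{ij}-F_{ij'}|$. It is stronger than strong monotonicity of the honest average, which is assumed in \cite{Liu}. Corollary~\ref{cor} shows that the weaker condition does not suffice.

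Fix integers $k_i\ge1$ with $2k_i-1\le n_i-b_i$. Let $\underline F_i(x)$ and $\overline F_i(x)$ be the $k_i$th smallest and the $k_i$th largest of $(F_{ij}(x))_{j\in\mathcal H_i}$. Put
\[
J_i(x)=[\underline F_i(x),\overline F_i(x)],\qquad J(x)=\textstyle\prod_iJ_i(x).
\]

\begin{definition}
A profile $x\in\Xi$ is an \emph{honest equilibrium of depth} $(k_i)$ if $-g\in\mathcal N_\Xi(x)$ for some $g\in J(x)$. The set of these profiles is denoted by $\mathcal E$.
\end{definition}

The set $\mathcal E$ is nonempty because $\mathrm{VI}(\underline F,\Xi)$ has a solution. At depth one, $\mathcal E$ is exactly the set of v-GNEs of the games with cluster costs $\sum_{j\in\mathcal H_i}\lambda_{ij}f_{ij}$, where each $\lambda_i$ is a probability vector. This is the convex-combination requirement of \cite{Su16,Su21}. In the interior of $\Xi$, depth $k_i$ means that at least $k_i$ honest members do not want to raise $x_i$, and at least $k_i$ do not want to lower it. If all delegations have the same v-GNE, then $\mathcal E$ is that single point.

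\begin{remark}\label{rem:avg}
\rm The honest average is not an attainable target. Take one cluster on a complete graph, with costs $\frac12\|x-\theta_j\mathbf 1\|^2$ and inactive constraints, where $\theta_1=-1$, $\theta_2=1$ and all other $\theta_j$ vanish. Let one of the agents $1,2$ be Byzantine but follow the protocol. The other agents see the same execution in both cases, whereas the honest optimum is $\pm\mathbf 1/(n-1)$. Regret against this optimum is linear in at least one case. This is the argument of \cite{Su21}. It shows that the sublinear bound stated in \cite[Theorem 3]{Liu} needs an additional hypothesis.
\end{remark}

\begin{remark}
\rm The upper bounds do not require the clusters to be disjoint. A cluster with a vector decision can thus be treated as one cluster per coordinate, with agents counted once per coordinate. Delegations and the weights $\lambda_i$ are then coordinate-wise, as are the weights produced by a coordinate-wise trimmed mean.
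\end{remark}

\subsection{Performance Metrics}
For a fixed game, the goal is a profile $x$ with $\dist(x,\mathcal E)\le\epsilon$, where $0<\epsilon\le D$.

In an online game, the costs and the set $\Xi_t\subseteq\Omega$ vary with $t$ and satisfy Assumption~\ref{as} at each time. They are revealed after the profile $x_t\in\Omega$ is played. Each time step allows one round, which may concern any game revealed so far. The regret and the path length are
\begin{align*}
\mathcal R(T)&=\sum_{t=1}^T\dist(x_t,\mathcal E_t),\\
\Phi(T)&=\sum_{t=1}^{T-1}\sup_{z\in\mathcal E_t}\dist(z,\mathcal E_{t+1}).
\end{align*}
If the costs and constraints are uniformly Lipschitz, then the constraint violation is $\mathcal O(\mathcal R(T))$. So is the cost regret of \cite{Liu}, when it is measured against the nearest point of $\mathcal E_t$.

\section{Algorithm Development}\label{sec:alg}
Throughout this section,
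\begin{equation}\label{eq:easy}
n_i\ge 3b_i+2k_i-1\qquad\text{for all } i\in[N].
\end{equation}
The algorithm runs in phases. Each phase tries to solve one surrogate game. A failed phase produces a pair of profiles that is used to improve the surrogate.

\subsection{Filtering the Reports}
When a profile $z$ is queried, the report of agent $(i,j)$ is replaced by its projection $r_{ij}(z)$ onto
\begin{equation}\label{eq:rep}
\bigcap_{z'}\big[r_{ij}(z')-L\|z-z'\|,\ r_{ij}(z')+L\|z-z'\|\big].
\end{equation}
Here $z'$ ranges over the earlier queries of the current phase, and a missing report is read as $0$. By induction and the triangle inequality, these intervals meet pairwise, so their intersection is nonempty. Thus every $r_{ij}$ is an $L$-Lipschitz function on the queries of the phase. Honest reports are unchanged, because each $F_{ij}$ is a component of some $F^\pi$.

Sort the reports of cluster $i$ and define
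\[
I_i(z)=\big[r_{i,(b_i+k_i)}(z),\ r_{i,(n_i+1-b_i-k_i)}(z)\big].
\]
Every point of $I_i(z)$ has at least $b_i+k_i$ reports weakly on each side, and at least $k_i$ of them are honest. Hence $I_i(z)\subseteq J_i(z)$.

\subsection{Mixing Committee Medians}
A \emph{committee} is a tuple of members of one cluster. Cluster $i$ keeps a list $\mathcal S_i$ of committees and a probability vector $(w_{iS})_{S\in\mathcal S_i}$. It computes
\begin{equation}\label{eq:g}
\begin{aligned}
m_{iS}(z)&=P_{I_i(z)}\big[\med\,(r_{ij}(z))_{j\in S}\big],\\
g_i(z)&=\sum_{S\in\mathcal S_i}w_{iS}\,m_{iS}(z).
\end{aligned}
\end{equation}
Whatever the weights are, $g(z)\in J(z)$. A committee is \emph{unclipped} at $z$ if its median already lies in $I_i(z)$.

The \emph{full list} consists of all sets $S\subseteq[n_i]$ with $|S|\ge n_i-b_i$. Its initial weights are
\begin{equation}\label{eq:prior}
w^0_{iS}\propto(16\kappa^2n)^{-(n_i-|S|)}.
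\end{equation}
The full list contains $\mathcal H_i$. By \eqref{eq:easy}, each of its sets has at least $2(b_i+k_i)-1$ members and is therefore never clipped. This is where the threshold of one third enters.

\subsection{Equilibrium Seeking and Weight Learning}
Let $\gamma=1/(4L)$ and $K=\lceil16\kappa\ln(9\kappa D/\epsilon)\rceil$. A phase keeps the weights fixed, starts from any $x^0\in\Xi$, and computes for $s=0,\dots,K-1$
\begin{equation}\label{eq:fbf}
\begin{aligned}
y^s&=P_\Xi[x^s-\gamma g(x^s)],\\
v^s&=(x^s-y^s)/\gamma-g(x^s)+g(y^s),\\
x^{s+1}&=P_\Xi[x^s-\gamma v^s].
\end{aligned}
\end{equation}
This takes $2K$ rounds. The phase \emph{succeeds} if $\|v^{K-1}\|\le\mu\epsilon$. Otherwise, Lemma~\ref{lem:phase} below provides two of its queries $z,z'$ that violate one of
\begin{align}
\langle g(z)-g(z'),z-z'\rangle&\ge\tfrac\mu2\|z-z'\|^2,\label{eq:t1}\\
\|g(z)-g(z')\|&\le2L\|z-z'\|.\label{eq:t2}
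\end{align}
Let $u$ be the unit vector along $z'-z$ if \eqref{eq:t1} fails, and along $g(z)-g(z')$ otherwise. Each cluster then sets
\begin{equation}\label{eq:mw}
\begin{aligned}
\ell_{iS}&=\frac{u_i\,(m_{iS}(z)-m_{iS}(z'))}{L\|z-z'\|},\\
w_{iS}&\leftarrow w_{iS}\exp\big(-\ell_{iS}/(2\kappa)\big)/Z_i,
\end{aligned}
\end{equation}
where $Z_i$ normalizes the weights.

\begin{algorithm}
\caption{Committee-median equilibrium seeking}
\textbf{Input:} $\mu,L,D,\epsilon$, the integers $b_i,k_i$, the lists $\mathcal S_i$ and the initial weights $w^0$.

\textbf{repeat}
\begin{itemize}
\item[] \textbf{Seeking step:} Run \eqref{eq:fbf}, evaluating $g$ by \eqref{eq:rep} and \eqref{eq:g}.
\item[] \textbf{Testing step:} If $\|v^{K-1}\|\le\mu\epsilon$, return $y^{K-1}$.
\item[] \textbf{Learning step:} Take the first pair of queries that violates \eqref{eq:t1} or \eqref{eq:t2}, and apply \eqref{eq:mw}.
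\end{itemize}
\end{algorithm}

\begin{remark}\label{rem:dec}
\rm No coordinator is needed. Since $n_i\ge3b_i+1$, the members of cluster $i$ can agree on their reports in $b_i+1$ message exchanges \cite{PSL,GM}. They compute $g_i(z)$ and send it to all agents, and each receiver takes the majority value. Every honest agent then runs \eqref{eq:fbf} and finds the same violating pair. The weights stay inside their clusters. On an undirected graph with vertex connectivity at least $2\sum_ib_i+1$, missing links can be emulated by a majority over disjoint paths \cite{Dolev}.
\end{remark}

\section{Main Results}\label{sec:main}
The first lemma shows that order statistics preserve monotonicity and gives a stopping certificate. It does not use \eqref{eq:easy}.

\begin{lemma}\label{lem:order}
Let Assumption~\ref{as} hold.
\begin{itemize}
\item[(i)] If each $\Psi_i$ is a fixed convex combination of order statistics of a fixed tuple of functions $F_{ij}$ with $j\in\mathcal H_i$, then $\Psi$ satisfies \eqref{eq:mono}.
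\item[(ii)] If $y\in\Xi$, $g\in J(y)$ and $v-g\in\mathcal N_\Xi(y)$, then $\dist(y,\mathcal E)\le\|v\|/\mu$.
\end{itemize}
\end{lemma}
{\bf Proof.} See Appendix~\ref{ap:order}.\hfill$\blacksquare$

\begin{lemma}\label{lem:phase}
Under Assumption~\ref{as} and \eqref{eq:easy}, a successful phase has $\dist(y^{K-1},\mathcal E)\le\epsilon$. If all pairs of queries of a phase satisfy \eqref{eq:t1} and \eqref{eq:t2}, then the phase succeeds.
\end{lemma}
{\bf Proof.} See Appendix~\ref{ap:phase}.\hfill$\blacksquare$

\begin{lemma}\label{lem:mw}
Consider the first $P$ phases. They may concern different games, provided each satisfies Assumption~\ref{as} with the same honest sets. Suppose that each list contains a committee $S_i^*$ of honest agents that is unclipped at all queries of these phases. Then at most $8\kappa^2\sum_i\ln(1/w^0_{iS_i^*})$ of them fail.
\end{lemma}
{\bf Proof.} See Appendix~\ref{ap:mw}.\hfill$\blacksquare$

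\begin{theorem}\label{th:up}
Let Assumption~\ref{as} hold, and let $n_i\ge3b_i+2k_i-1$ for all $i$. Put
\[
U=9\kappa^2|\mathcal B|\ln(16\kappa^2n).
\]
With the full lists and the weights \eqref{eq:prior}, under every attack, Algorithm~1 returns a profile within $\epsilon$ of $\mathcal E$ after at most
\[
2K(1+U)=\mathcal O\Big(\big(\kappa+\kappa^3|\mathcal B|\ln(2\kappa n)\big)\ln\frac{2\kappa D}{\epsilon}\Big)
\]
rounds.
\end{theorem}
{\bf Proof.} See Appendix~\ref{ap:mw}.\hfill$\blacksquare$

The bound depends on the actual number of Byzantine agents, and not on the heterogeneity of the honest costs. Without an attack it is the usual extragradient bound.

A full list has at most $(n_i+1)^{b_i}$ entries, so the running time is polynomial when the $b_i$ are bounded. Large clusters can use sampled lists. Time is counted in real arithmetic, with exponentials, square roots and projections onto $\Xi$ at unit cost.

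\begin{theorem}\label{th:time}
Fix $\sigma\in(0,\frac12]$ and suppose that
\begin{equation}\label{eq:margin}
b_i+k_i-1\le(\tfrac12-\sigma)(n_i-b_i)\qquad\text{for all } i.
\end{equation}
Let $\delta\in(0,1)$ and $A=K\kappa^2N/\sigma^2$. The lists can be sampled so that, with probability at least $1-\delta$, the following holds for all games satisfying Assumption~\ref{as}, all Byzantine sets and all attacks. Algorithm~1 returns a profile within $\epsilon$ of $\mathcal E$ in $\mathcal O(A\ln(An/\delta))$ rounds, and in time polynomial in $n$, $\kappa$, $\ln(D/\epsilon)$ and $\ln(1/\delta)$.
\end{theorem}
{\bf Proof.} See Appendix~\ref{ap:time}.\hfill$\blacksquare$

At depth one, \eqref{eq:margin} holds whenever $b_i/n_i\le\frac13-\sigma$. The next theorem shows that \eqref{eq:easy} cannot be relaxed by even one agent per cluster.

\begin{theorem}\label{th:low}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, $\Xi=[0,1]^N$, $D=\sqrt N$, $\mu=\frac12$ and $L=\frac32$. Let all clusters have the same parameters $(n_0,b_0,k_0)$, with
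\begin{equation}\label{eq:hard}
2b_0+2k_0-1\le n_0\le3b_0+2k_0-2.
\end{equation}
\begin{itemize}
\item[(i)] For every randomized algorithm that uses at most $2^{cN}$ rounds, there are a game satisfying Assumption~\ref{as} and an attack for which its output $x$ obeys
\[
\Pr[\dist(x,\mathcal E)\le cD]<2^{-cN}.
\]
The Byzantine agents merely report according to fixed false costs.
\item[(ii)] For fixed $(n_0,b_0,k_0)$, the following problem is PPAD-hard. Given arithmetic circuits for the costs of all agents, find a profile that is within $cD$ of $\mathcal E$ for every choice of Byzantine sets that respects the bound $b_0$ and Assumption~\ref{as}.
\end{itemize}
\end{theorem}
{\bf Proof.} See Appendix~\ref{ap:low}.\hfill$\blacksquare$

\begin{corollary}\label{cor}
Suppose that Assumption~\ref{as} is weakened to require only Lipschitz honest marginal costs and a strongly monotone honest-average pseudogradient. Then both conclusions of Theorem~\ref{th:low} hold for $b_0=k_0=1$ and every $n_0\ge3$.
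\end{corollary}
{\bf Proof.} See Appendix~\ref{ap:low}.\hfill$\blacksquare$

The obstruction in Theorem~\ref{th:low} concerns the amount of work, because the problem remains solvable throughout \eqref{eq:hard}.

\begin{theorem}\label{th:info}
Let Assumption~\ref{as} hold. If $n_i\ge2b_i+2k_i-1$ for all $i$, then a profile within $\epsilon$ of $\mathcal E$ can be found in $(1+4\kappa D\sqrt N/\epsilon)^N$ rounds. If this inequality fails for some $i$, then every algorithm has an instance on $[0,1]^N$ with $\kappa=1$ on which $\dist(x,\mathcal E)\ge\frac12$ with probability at least $\frac12$, whatever the number of rounds.
\end{theorem}
{\bf Proof.} See Appendix~\ref{ap:info}.\hfill$\blacksquare$

\begin{remark}
\rm For $N=1$, the set $\mathcal E$ is an interval. If $n_1\ge2b_1+2k_1-1$, then $I_1(z)$ is nonempty. Bisection on the sign of any point of $I_1(z)$ keeps a bracket that meets $\mathcal E$, so $\mathcal O(\ln(2D/\epsilon))$ rounds suffice. The intractable regime is therefore caused by the interaction among clusters. This gives a precise form to the distinction between games and optimization drawn in \cite{Liu}.
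\end{remark}

For online games, run consecutive phases of $2K$ time steps, each on the game at its first step. Carry the weights over from phase to phase. Play the output of the latest successful phase, or any point of $\Omega$ until there is one.

\begin{theorem}\label{th:online}
Under \eqref{eq:easy}, with the full lists and $\epsilon=D/T$, this procedure satisfies
\[
\mathcal R(T)\le D+4K\Phi(T)+2KD(1+U)
\]
under every attack, where $K=\lceil16\kappa\ln(9\kappa T)\rceil$. In the setting of Theorem~\ref{th:low}, for every online algorithm and every $T\le2^{cN}$, there is an instance with $\Phi(T)=0$ and $\mathbf E[\mathcal R(T)]\ge cDT/2$.
\end{theorem}
{\bf Proof.} See Appendix~\ref{ap:online}.\hfill$\blacksquare$

\section{An Illustrative Example}\label{sec:ex}
This section checks the hypotheses analytically on a commodity market. No simulations are reported. Firm $i$ chooses its output $x_i$ subject to shared capacity constraints. Its division $j$ has its own production cost and its own price forecast:
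\[
f_{ij}(x)=C_{ij}(x_i)-\big(\bar p_{ij}-(\beta\mathbf 1+e_{ij})^\top x\big)x_i .
\]
Suppose that $\beta\ge0$ and $\underline C\le C_{ij}''\le\overline C$. Put $\bar e^{\,2}=\sum_i\max_{j\in\mathcal H_i}\|e_{ij}\|^2$. The Jacobian of $F^\pi$ is
\[
\operatorname{diag}(C''_{i\pi_i})+\beta(\mathbf 1\mathbf 1^\top+I)+E+\operatorname{diag}(E),
\]
where $E$ has rows $e_{i\pi_i}^\top$. Since $\|E+\operatorname{diag}(E)\|\le2\bar e$, Assumption~\ref{as} holds with
\[
\mu=\underline C+\beta-2\bar e,\qquad L=\overline C+(N+1)\beta+2\bar e,
\]
provided that $\mu>0$. The intercepts $\bar p_{ij}$ are unrestricted, so the divisions may disagree by any amount.

With one Byzantine division per firm, four divisions suffice for Theorem~\ref{th:up} at depth one. Over the whole class of games satisfying Assumption~\ref{as}, three divisions lead to exponential complexity and two to impossibility. With $100$ divisions of which $10$ may be Byzantine, depths up to $35$ are tractable, depths $36$ to $40$ take exponentially many rounds, and depth $41$ is impossible.

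\section{Conclusion}\label{sec:con}
Honest equilibria of strongly monotone multi-cluster games can be found when every cluster has an honest majority. They can be found in polynomially many rounds when every cluster is more than two thirds honest, and this threshold is exact. Several questions remain open. The polynomial in Theorem~\ref{th:up} is not claimed to be optimal. Polynomial running time is not proved for unbounded $b_i$ at the exact boundary $n_i=3b_i+1$. Sampled gradients, and vector decisions with one weight vector for all coordinates, are not covered.

\appendix

\subsection{Proof of Lemma~\ref{lem:order}}\label{ap:order}
An order statistic is nondecreasing in each argument and commutes with the addition of a constant. Hence any two tuples of equal length satisfy
\begin{equation}\label{eq:os}
\min_j(a_j-a'_j)\le a_{(l)}-a'_{(l)}\le\max_j(a_j-a'_j).
\end{equation}

(i) Fix $x,y\in\Xi$. By \eqref{eq:os}, $\Psi_i(x)-\Psi_i(y)$ lies between the smallest and the largest of $F_{ij}(x)-F_{ij}(y)$, $j\in\mathcal H_i$. Thus $\Psi(x)-\Psi(y)$ lies in a box whose vertices all have the form $F^\pi(x)-F^\pi(y)$. Both conditions in \eqref{eq:mono} are convex in this difference vector, so they hold on the whole box.

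(ii) Choose $\theta_i\in[0,1]$ so that $\Psi_i=\theta_i\underline F_i+(1-\theta_i)\overline F_i$ satisfies $\Psi_i(y)=g_i$. Let $z$ solve $\mathrm{VI}(\Psi,\Xi)$. Then $z\in\mathcal E$ and $\langle\Psi(z),y-z\rangle\ge0$. Also $\langle v-g,y-z\rangle\ge0$. By (i),
\[
\langle v,y-z\rangle\ge\langle\Psi(y)-\Psi(z),y-z\rangle\ge\mu\|y-z\|^2,
\]
so $\|y-z\|\le\|v\|/\mu$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:phase}}\label{ap:phase}
The definition of $y^s$ gives
\begin{equation}\label{eq:normal}
v^s-g(y^s)=\frac{x^s-\gamma g(x^s)-y^s}{\gamma}\in\mathcal N_\Xi(y^s).
\end{equation}
Since $g(y^s)\in J(y^s)$, the first claim follows from Lemma~\ref{lem:order}(ii).

Now suppose that \eqref{eq:t1} and \eqref{eq:t2} hold for all pairs of queries. Put $\Delta^s=x^s-y^s$ and $e^s=\gamma(g(x^s)-g(y^s))$. Then $\gamma v^s=\Delta^s-e^s$, and $\|e^s\|\le\frac12\|\Delta^s\|$ by \eqref{eq:t2}. For any $z\in\Xi$,
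\begin{align*}
&\|x^{s+1}-z\|^2\le\|y^s+e^s-z\|^2\\
&=\|x^s-z\|^2-2\gamma\langle v^s,y^s-z\rangle-\|\Delta^s\|^2+\|e^s\|^2 .
\end{align*}
Define $\chi_s(z)=\langle v^s,y^s-z\rangle-\frac\mu2\|y^s-z\|^2$ and $\rho=1-1/(8\kappa)$. Use $\|y^s-z\|^2\ge\frac12\|x^s-z\|^2-\|\Delta^s\|^2$ and $\gamma\mu=1/(4\kappa)\le\frac14$ to obtain
\[
\|x^{s+1}-z\|^2\le\rho\|x^s-z\|^2-\tfrac12\|\Delta^s\|^2-2\gamma\chi_s(z).
\]
Multiplying by $\rho^{-s-1}$ and summing yields
\begin{equation}\label{eq:sum}
\sum_{s=0}^{K-1}\rho^{-s-1}\Big(\tfrac12\|\Delta^s\|^2+2\gamma\chi_s(z)\Big)\le D^2 .
\end{equation}

Let $\lambda_s\propto\rho^{-s}$ sum to one, and take $z=\sum_s\lambda_sy^s\in\Xi$. Then
\begin{align*}
\sum_s\lambda_s\chi_s(z)=\frac12\sum_{s,s'}\lambda_s\lambda_{s'}\Big(&\langle v^s-v^{s'},y^s-y^{s'}\rangle\\
&-\tfrac\mu2\|y^s-y^{s'}\|^2\Big).
\end{align*}
Each term on the right is nonnegative, by \eqref{eq:t1}, \eqref{eq:normal} and the monotonicity of the normal cone. Therefore \eqref{eq:sum} gives $\|\Delta^{K-1}\|^2\le2\rho^KD^2$. Finally,
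\[
\|v^{K-1}\|\le6L\|\Delta^{K-1}\|\le9LDe^{-K/(16\kappa)}\le\mu\epsilon .
\]
Hence the phase succeeds.\hfill$\blacksquare$

\subsection{Proofs of Lemma~\ref{lem:mw} and Theorem~\ref{th:up}}\label{ap:mw}
Consider a failed phase and its violating pair $z,z'$. Since $g$ is a function on the queries of the phase, $z\ne z'$. Let $m^*=(m_{iS_i^*})_{i\in[N]}$. At $z$ and $z'$, this vector consists of medians of honest marginal costs. By Lemma~\ref{lem:order}(i), it satisfies \eqref{eq:mono} for this pair.

If \eqref{eq:t1} fails, then
\begin{align*}
\langle u,g(z)-g(z')\rangle&>-\tfrac\mu2\|z-z'\|,\\
\langle u,m^*(z)-m^*(z')\rangle&\le-\mu\|z-z'\|.
\end{align*}
Otherwise \eqref{eq:t2} fails. Then the first inner product exceeds $2L\|z-z'\|$ and the second is at most $L\|z-z'\|$. In both cases, with $\bar\ell_i=\sum_Sw_{iS}\ell_{iS}$,
\begin{equation}\label{eq:gap}
\sum_i(\bar\ell_i-\ell_{iS_i^*})\ge\frac1{2\kappa}.
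\end{equation}

By \eqref{eq:rep} and \eqref{eq:os}, each committee median and both endpoints of $I_i$ are $L$-Lipschitz on the queries. So is $m_{iS}$, which is the median of these three numbers. Hence $|\ell_{iS}|\le|u_i|$. With $\eta=1/(2\kappa)$, Hoeffding's lemma gives
\[
\ln Z_i\le-\eta\bar\ell_i+\eta^2u_i^2/2 .
\]
By \eqref{eq:gap} and $\|u\|=1$, the update increases $\sum_i\ln w_{iS_i^*}$ by
\[
\sum_i\big(-\eta\ell_{iS_i^*}-\ln Z_i\big)\ge\frac{\eta}{2\kappa}-\frac{\eta^2}2=\frac1{8\kappa^2}.
\]
The sum $\sum_i\ln w_{iS_i^*}$ is never positive, and successful phases do not change it. This proves Lemma~\ref{lem:mw}. The argument is deterministic, so the $S_i^*$ may be chosen after the execution.

For Theorem~\ref{th:up}, take $S_i^*=\mathcal H_i$, which is never clipped. With $\tau=1/(16\kappa^2n)$, the normalizing constant in \eqref{eq:prior} is at most $(1+\tau)^{n_i}$. Thus
\[
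\sum_i\ln\frac1{w^0_{i\mathcal H_i}}\le|\mathcal B|\ln(16\kappa^2n)+\frac1{16\kappa^2}.
\]
The number of failed phases is an integer not exceeding $8\kappa^2|\mathcal B|\ln(16\kappa^2n)+\frac12$. It is therefore at most $U$, including when $|\mathcal B|=0$. Lemma~\ref{lem:phase} completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:time}}\label{ap:time}
Condition \eqref{eq:margin} implies \eqref{eq:easy} and $b_i<n_i/3$. For an integer $Q\ge3$ to be fixed below, let $\nu$ be the least odd integer with $e^{-2\sigma^2\nu}\le1/(8Q)$. Put
\[
W=\big\lceil24Q(3/2)^\nu\big(2n+\ln(2N/\delta)\big)\big\rceil .
\]
Let $\mathcal S_i$ consist of $W$ independent uniform tuples from $[n_i]^\nu$, with equal initial weights.

Say that $V\subseteq[n_i]$ \emph{captures} a tuple if it contains more than half of its entries. Fix $H\subseteq[n_i]$ with $|H|\ge n_i-b_i$, and fix $V$ with $|V|\le b_i+k_i-1$. A random tuple lies in $H^\nu$ with probability $p\ge(2/3)^\nu$. Conditionally on this, each entry lies in $V$ with probability at most $\frac12-\sigma$. By Hoeffding's inequality, the tuple is then captured with probability at most $1/(8Q)$.

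By Chernoff's bounds, each of the following statements fails with probability at most $e^{-pW/(24Q)}\le e^{-2n}\delta/(2N)$:
\begin{itemize}
\item[(a)] at least $pW/2$ tuples of $\mathcal S_i$ lie in $H^\nu$;
\item[(b)] fewer than $pW/(4Q)$ tuples of $\mathcal S_i$ lie in $H^\nu$ and are captured by $V$.
\end{itemize}
There are at most $2N4^n$ such statements. With probability at least $1-\delta$, they hold for all $i$, $H$ and $V$. Assume this from now on.

A committee that is clipped at $z$ is captured either by the agents reporting strictly below $I_i(z)$ or by those reporting strictly above it. Both sets have size at most $b_i+k_i-1$. By (b), any $Q$ queries clip fewer than $pW/2$ honest committees of a cluster. By (a), some honest committee of each cluster is unclipped at all of them.

Let $P=\lfloor8\kappa^2N\ln W\rfloor+1$. If $2KP\le Q$, then Lemma~\ref{lem:mw} shows that the first $P$ phases cannot all fail. Now $\ln W\le C\sigma^{-2}\ln(Qn/\delta)$ for an absolute constant $C$. Hence $2KP\le Q$ holds for $Q=\lceil C'A\ln(An/\delta)\rceil$, with a sufficiently large absolute constant $C'$.

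For fixed $\sigma$, the numbers $Q$, $\nu$ and $W$ are polynomial in the stated parameters. Each round and each learning step takes time polynomial in $n$, $K$, $\nu$ and $W$.\hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{th:low} and Corollary~\ref{cor}}\label{ap:low}
The following known result is used. Part (ii) is \cite[Theorem 3.2]{Rub}. Part (i) is the query version of the same reduction; see \cite[Section 3]{Rub} and \cite[Lemma 3, Theorem 5 and Section 4]{GR}.

\begin{lemma}[Rubinstein]\label{lem:rub}
There are constants $M\ge1$ and $a,c_0>0$ with the following property. Given an $M$-Lipschitz map $h:[0,1]^d\to[0,1]^d$, call $y$ an approximate fixed point if $\|h(y)-y\|\le a\sqrt d$.
\begin{itemize}
\item[(i)] For all large $d$, a randomized algorithm that finds an approximate fixed point of every such $h$ with probability at least $2/3$ needs $2^{c_0d}$ evaluations of $h$ in the worst case.
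\item[(ii)] Finding one from an arithmetic circuit for $h$ is PPAD-hard.
\end{itemize}
\end{lemma}

\emph{Step 1: the reports.}
An agent with \emph{target} $\psi$ has the cost $\frac12(x_i-\psi(x))^2$, where $\psi$ does not depend on $x_i$. Its marginal cost is $x_i-\psi(x)$.

Let $R=\lceil4M^2\rceil$ and $d=\lfloor N/(2R)\rfloor$, so that $d\ge N/(4R)$ for large $N$. Index $2dR$ clusters by $(\alpha,r)\in[2d]\times[R]$. In any remaining cluster, all agents are honest and have target $0$. Define
\[
\bar x_\alpha=\frac1R\sum_{r=1}^Rx_{\alpha r},\qquad \bar x=(y,y'),\qquad \phi(x)=(h(y'),y),
\]
where $y,y'\in[0,1]^d$. The component $\phi_\alpha$ does not depend on any $x_{\alpha r}$. The averaging map is $R^{-1/2}$-Lipschitz, so $\phi$ is $\frac12$-Lipschitz.

Let $q=b_0+k_0-1$. In cluster $(\alpha,r)$, give $q$ \emph{low} agents the target $0$ and $q$ \emph{high} agents the target $1$. Give the remaining \emph{middle} agents the target $\phi_\alpha$. By \eqref{eq:hard}, the number of middle agents is between $1$ and $b_0$. Every agent, honest or not, reports according to its target. One round can be simulated with one evaluation of $h$.

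\emph{Step 2: the scenarios.}
A scenario $\omega$ specifies, for each $\alpha$, an index $r_\alpha\in[R]$ and a sign $s_\alpha\in\{-1,1\}$. In the \emph{tested} cluster $(\alpha,r_\alpha)$, $b_0$ low agents are Byzantine if $s_\alpha=1$, and $b_0$ high agents are Byzantine if $s_\alpha=-1$. In every other cluster $(\alpha,r)$, the middle agents are Byzantine. The reports do not depend on $\omega$.

For any delegation, $F^\pi(x)=x-\psi(x)$. Each component of $\psi$ is constant or equals some $\phi_\alpha$, and each $\phi_\alpha$ occurs at most once. So $\psi$ is $\frac12$-Lipschitz, and Assumption~\ref{as} holds with $\mu=\frac12$ and $L=\frac32$.

Let $\mathcal E_\omega$ be the equilibrium set in scenario $\omega$. Every $z\in\mathcal E_\omega$ satisfies
\begin{equation}\label{eq:side}
s_\alpha\big(z_{\alpha r_\alpha}-\phi_\alpha(z)\big)\ge0\qquad\text{for all }\alpha .
\end{equation}
Indeed, let $i=(\alpha,r_\alpha)$ and $s_\alpha=1$. At most $k_0-1$ honest members have a target below $\phi_\alpha(z)$, so $\overline F_i(z)\le z_i-\phi_\alpha(z)$. If $z_i<\phi_\alpha(z)$, then $z_i<1$ and every $g\in J(z)$ has $g_i<0$. This contradicts $-g\in\mathcal N_\Xi(z)$. The case $s_\alpha=-1$ is symmetric.

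\emph{Step 3: a random scenario detects an error.}
Fix $x\in\Xi$ and put $Y_\alpha=[s_\alpha(\phi_\alpha(x)-x_{\alpha r_\alpha})]_+$. As a function of $x$, the vector $Y$ is $\frac32$-Lipschitz. By \eqref{eq:side} it vanishes on $\mathcal E_\omega$. Hence
\begin{equation}\label{eq:Y}
\|Y\|\le\tfrac32\dist(x,\mathcal E_\omega).
\end{equation}
Draw $\omega$ uniformly. The variables $Y_\alpha^2\in[0,1]$ are independent, and
\[
\mathbf E\,Y_\alpha^2=\frac1{2R}\sum_r\big(\phi_\alpha(x)-x_{\alpha r}\big)^2\ge\frac12\big(\phi_\alpha(x)-\bar x_\alpha\big)^2 .
\]
Summing over $\alpha$ gives
\[
\mathbf E\|Y\|^2\ge\tfrac12\big(\|h(y')-y\|^2+\|y-y'\|^2\big)\ge\tfrac14\|h(y')-y'\|^2 .
\]
Suppose that $y'$ is not an approximate fixed point. Then $\mathbf E\|Y\|^2>a^2d/4$. By Chernoff's bound, $\|Y\|^2>a^2d/8$ except with probability at most $e^{-a^2d/32}$. For $c\le a/(10\sqrt R)$ one has $cD\le a\sqrt d/5$, so \eqref{eq:Y} yields
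\begin{equation}\label{eq:detect}
\Pr_\omega[\dist(x,\mathcal E_\omega)\le cD]\le e^{-a^2d/32}.
\end{equation}

\emph{Step 4: conclusion.}
Outputs may be assumed to lie in $\Xi$, since projection does not increase the distance to $\mathcal E$. Let $p=2^{-cN}$. Suppose that an algorithm uses at most $1/p$ rounds and reaches distance $cD$ with probability at least $p$ on every instance. The law of its output does not depend on $\omega$. By \eqref{eq:detect}, for every $h$, the resulting $y'$ is an approximate fixed point with probability at least $p-e^{-a^2d/32}$. This is at least $p/2$ when $c$ is small and $N$ is large.

Run the algorithm $\lceil4/p\rceil$ times, and check each output with one more evaluation of $h$. This finds an approximate fixed point with probability at least $1-e^{-2}>2/3$, using at most $(1+1/p)\lceil4/p\rceil$ evaluations. For small $c$ and large $N$, that number is below $2^{c_0d}$. This contradicts Lemma~\ref{lem:rub}(i) and proves (i).

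For (ii), take $N=2dR$. Circuits for all costs are built from the circuit for $h$ in polynomial time. If $x$ is within $cD$ of every $\mathcal E_\omega$, then \eqref{eq:detect} forces $y'$ to be an approximate fixed point. Lemma~\ref{lem:rub}(ii) applies.

\emph{Proof of Corollary~\ref{cor}.}
In cluster $(\alpha,r)$, give $n_0-2$ agents the target $\phi_\alpha$. Give one low agent the target $-(n_0-2)\phi_\alpha\le0$, and one high agent the target $n_0-1-(n_0-2)\phi_\alpha\ge1$. The low agent is Byzantine in tested clusters with $s_\alpha=1$. The high agent is Byzantine in all other clusters $(\alpha,r)$.

In each cluster, the average honest target is constantly $0$ or $1$. So the honest-average pseudogradient is $x$ minus a constant, which is $1$-strongly monotone. In a tested cluster, all honest targets lie on the side of $\phi_\alpha$ indicated by $s_\alpha$, so \eqref{eq:side} holds. Steps 3 and 4 apply without change.\hfill$\blacksquare$

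\subsection{Proof of Theorem~\ref{th:info}}\label{ap:info}
Let $\xi=\epsilon/(2\kappa\sqrt N)$, and query a maximal $\xi$-separated subset $X$ of $\Xi$. Every point of $\Xi$ is within $\xi$ of $X$, and a volume comparison gives $|X|\le(1+2D/\xi)^N$. From the reports $r_{ij}$, define the continuous functions
\[
\hat r_{ij}(x)=\min_{z\in X}\big(r_{ij}(z)+L\|x-z\|\big).
\]
For honest agents, $F_{ij}\le\hat r_{ij}\le F_{ij}+2L\xi$ on $\Xi$.

Let $\hat g_i$ be the $(b_i+k_i)$th smallest of the $\hat r_{ij}$. Since $n_i\ge2(b_i+k_i)-1$, at least $k_i$ honest values lie weakly on each side of it. Hence $\underline F_i\le\hat g_i\le\overline F_i+2L\xi$. Output a solution $x$ of $\mathrm{VI}(\hat g,\Xi)$. There is $g\in J(x)$ with $\|g-\hat g(x)\|\le2L\xi\sqrt N=\mu\epsilon$. Lemma~\ref{lem:order}(ii), with $v=g-\hat g(x)$, gives $\dist(x,\mathcal E)\le\epsilon$.

Conversely, let $n_i\le2b_i+2k_i-2$. Split cluster $i$ into two groups of size at most $b_i+k_i-1$, with targets $0$ and $1$. Give all other agents the target $0$. By declaring at most $b_i$ members of the first group Byzantine, one leaves at most $k_i-1$ of them honest. As in \eqref{eq:side}, every $z\in\mathcal E$ then has $z_i=1$. Doing the same with the second group gives $z_i=0$. The reports coincide in the two cases, so in one of them the error is at least $\frac12$ with probability at least $\frac12$.\hfill$\blacksquare$

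\subsection{Proof of Theorem~\ref{th:online}}\label{ap:online}
The honest sets are the same at all times. Hence Appendix~\ref{ap:mw} bounds the number of failed phases over the whole horizon by $U$. The first phase, and the phases that directly follow a failure, contribute at most $2KD(1+U)$ to the regret.

Every other time $t$ lies in a phase whose predecessor succeeded. Let $t'$ be the first time of that predecessor, so that $t-t'<4K$. By Lemma~\ref{lem:phase} and the triangle inequality,
\[
\dist(x_t,\mathcal E_t)\le\epsilon+\sum_{s=t'}^{t-1}\sup_{z\in\mathcal E_s}\dist(z,\mathcal E_{s+1}).
\]
Each index $s$ occurs for at most $4K$ values of $t$. Summing over $t$ proves the upper bound.

For the lower bound, run the online algorithm on a constant game and output $x_t$ for a uniformly random $t\in[T]$. This uses at most $2^{cN}$ rounds. By Theorem~\ref{th:low}(i), there is an instance on which the output is farther than $cD$ from $\mathcal E$ with probability at least $\frac12$. Its expected distance from $\mathcal E$ equals $\mathbf E[\mathcal R(T)]/T$.\hfill$\blacksquare$

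\end{document}
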